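\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}_\alpha(\gamma)}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathbf{I}}
\DeclareMathOperator{\tr}{tr}

\title{Exact conic reformulations and complexity of distributionally robust chance-constrained Markov decision processes with nonnegative rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a distributionally robust chance-constrained Markov decision process, the controller maximizes the discounted reward that can be guaranteed with a given confidence under every reward distribution in an uncertainty set. For nonnegative rewards and three moments based uncertainty sets, Nguyen, Lisser and Singh proposed copositive formulations with bilinear terms. Our main result concerns the hardest of these sets, where the mean and the covariance matrix are known exactly. We prove that the problem is equivalent to a second-order cone program with a single cone constraint whenever the partial correlations of the rewards are nonnegative. No other covariance matrix makes this program exact for all means. The program is also exact under arbitrary correlations if each of the $n$ mean rewards exceeds its standard deviation by a factor of order $\sqrt{\log n}$, and this order is optimal. Without such assumptions, we show that the copositive formulation can miss the optimal value by any factor, and that the problem is $\Sigma_2^p$-hard even when a member of the uncertainty set is given. For the other two sets, we obtain for every instance a second-order cone program and a semidefinite program with $3\times3$ blocks. We apply the results to a machine replacement problem.
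\end{abstract}

{\small\noindent\textbf{\textit{Keywords -}} Markov decision processes, Distributionally robust chance constraints, Nonnegative support, Second-order cone programming, Stieltjes matrices, Computational complexity}

\section{Introduction}\label{sec:intro}

A finite Markov decision process (MDP) consists of a state space $S$, action sets $A(s)$, transition probabilities $p(s,a,s')$, an initial distribution $\gamma$ and a discount factor $\alpha\in(0,1)$. A reward $R(s,a)$ is collected whenever action $a$ is used in state $s$. Let $\mathcal K$ be the set of state-action pairs and $n=|\mathcal K|$. A policy, possibly randomized and history dependent, generates states $X_t$ and actions $A_t$. Its occupation measure is $\rho(s,a)=(1-\alpha)\sum_{t\ge0}\alpha^t\,\Pb(X_t=s,A_t=a)$, and its normalized expected discounted reward is $\rho\T R$. The occupation measures form the polytope
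\[
\Q=\Big\{\rho\in\R^n_+\ \Big|\ \sum_{a\in A(s')}\rho(s',a)-\alpha\sum_{(s,a)\in\mathcal K}p(s,a,s')\rho(s,a)=(1-\alpha)\gamma(s'),\ \forall\, s'\in S\Big\}.
\]
Each $\rho\in\Q$ comes from a stationary policy that uses $a$ in $s$ with probability proportional to $\rho(s,a)$ \cite{Altman}. An MDP with known data is therefore a linear program.

Uncertain data can be handled by guarding against the worst parameter value \cite{Iyengar,Nilim}. A less conservative option, due to Delage and Mannor \cite{DM}, is to maximize a quantile of the reward. Nguyen, Lisser and Singh \cite{NLS} allowed the distribution of the rewards to range over an uncertainty set, and called the model a distributionally robust chance-constrained MDP (DRCCMDP). For three moments based sets they obtained second-order cone programming (SOCP) problems under full support. Under nonnegative support, their Theorem~2 gives problems with two copositive constraints of order $n+1$ and products of decision variables. Later work on uncertain rewards has considered other ambiguity models and mixture distributions \cite{Ruan,Roy}.

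The underlying moment problem is well understood under full support \cite{MO,EOO,ZKR}. With a support constraint, its difficulty depends on how the covariance is specified. If only an upper bound is imposed, the moment conditions are convex, and convex or conic reformulations of individual chance constraints are available \cite{CDL,HRKW,XA}. If the covariance is prescribed exactly, Bertsimas and Popescu \cite{BP} showed that tight probability bounds on the nonnegative orthant are NP-hard to compute. Intersecting an ellipsoid with the support is then a standard safe approximation \cite{NPS,CSST}. The closest exact results known to us are those of Rujeerapaiboon, Kuhn and Wiesemann \cite{RKW}, for permutation symmetric moments and events, and those of Guo et al.\ \cite{Guo}, for two random variables. Neither setting covers the weighted sums $\rho\T R$ that arise in a general MDP.

In this paper, we study the DRCCMDP with nonnegative rewards under the three moments based uncertainty sets of \cite{NLS}. Our contributions are the following.
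\begin{enumerate}
\item For a known covariance matrix, we prove that the safe approximation just mentioned, which is an SOCP problem, is exact when the partial correlations are nonnegative. This holds in every dimension, for all means and all confidence levels. The sign condition is needed only for regressions on the rewards whose mean is small relative to their standard deviation (Theorem~\ref{thm:main}). This is our main result.
\item We show that the sign condition is necessary, and that the threshold of order $\sqrt{\log n}$ that defines a small mean has the optimal order (Theorem~\ref{thm:sharp}).
\item For an arbitrary known covariance matrix, we show that the equivalence stated in the first part of \cite[Theorem~2]{NLS} fails (Proposition~\ref{prop:gap}). We also prove that the problem is $\Sigma_2^p$-hard and that its value is NP-hard to approximate within any factor, even when a member of the uncertainty set is part of the input (Theorem~\ref{thm:hard}).
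\item For the two sets with unknown covariance matrix, we remove the copositive constraints and the bilinear terms for every instance (Theorem~\ref{thm:bound}). In view of \cite{HRKW,XA}, the contribution here is the small explicit form of the programs.
\end{enumerate}

Section~\ref{sec:model} states the model. Section~\ref{sec:moments} contains the reformulations and their sharpness. Section~\ref{sec:general} treats arbitrary known covariance matrices. Section~\ref{sec:machine} revisits the machine replacement problem of \cite{NLS}, and Section~\ref{sec:concl} concludes. Auxiliary proofs are collected in the appendices.

\section{Distributionally robust chance-constrained Markov decision process}\label{sec:model}

The transition probabilities are known. The reward vector $\hat R$ is random, is drawn once, and has a distribution $F$ in a nonempty uncertainty set $\D$. For $\epsilon\in(0,1)$, the DRCCMDP problem of \cite{NLS} is
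\begin{align}\label{eq:P}
&\sup\ y\nonumber\\
\text{s.t.}\quad&\text{(i)}\quad \inf_{F\in\D}\Pb_F(\rho\T\hat R\ge y)\ge1-\epsilon,\nonumber\\
&\text{(ii)}\quad \rho\in\Q.
\end{align}
The probability $\Pb_F(\rho\T\hat R<y)$ is nondecreasing and left continuous in $y$. Hence (i) is equivalent to $y\le v(\rho)$, where
\[
v(\rho)=\sup\{y\mid \Pb_F(\rho\T\hat R<y)\le\epsilon,\ \forall\,F\in\D\}.
\]
Using the event $\{\rho\T\hat R\le y\}$ instead, as is also done in \cite{NLS}, does not change this supremum. We call a problem \emph{equivalent} to \eqref{eq:P} if it has the same objective and the same feasible pairs $(y,\rho)$.

We number the state-action pairs $1,\dots,n$. Inequalities between vectors or matrices are entrywise, and $\preceq$ is the semidefinite order. We write $e_i$ for a unit vector, $\one$ for the vector of ones and $\Id$ for the identity matrix. Every probability vector $\rho$ is the only occupation measure of some MDP: take $n$ absorbing states, one action in each, and $\gamma=\rho$. In examples it is therefore enough to specify $\rho$.

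\section{Moments based uncertainty sets}\label{sec:moments}

Let $\mu>0$ and $\Sigma\succ0$. We consider the following sets of distributions on $\R^n_+$. The third is the set of Delage and Ye \cite{DY}.
\begin{enumerate}
\item \textbf{Known mean and known covariance matrix:}
\[
\D_1=\{F\mid \E\hat R=\mu,\ \E[(\hat R-\mu)(\hat R-\mu)\T]=\Sigma\}.
\]
\item \textbf{Known mean and unknown covariance matrix:} for $\delta_0>0$,
\[
\D_2=\{F\mid \E\hat R=\mu,\ \E[(\hat R-\mu)(\hat R-\mu)\T]\preceq\delta_0\Sigma\}.
\]
\item \textbf{Unknown mean and unknown covariance matrix:} for $\delta_1\ge0$ and $\delta_2>0$,
\[
\D_3=\{F\mid \|\E\hat R-\mu\|_*^2\le\delta_1,\ \E[(\hat R-\mu)(\hat R-\mu)\T]\preceq\delta_2\Sigma\}.
\]
\end{enumerate}
Here $\|x\|_*=\|\Sigma^{-1/2}x\|_2$. We denote the corresponding functions $v$ by $v_1,v_2,v_3$, and put
\[
\sigma_i=\sqrt{\Sigma_{ii}},\qquad \kappa=\sqrt{(1-\epsilon)/\epsilon},\qquad \ell=\sqrt{2\ln(2n)}.
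\]
The Cauchy--Schwarz inequality gives $|x_i|\le\sigma_i\|x\|_*$.

We use convex duality in the following form \cite[Corollary~16.4.1]{Rock}. If the relative interiors of convex sets $U_1,\dots,U_m$ have a common point, then
\begin{equation}\label{eq:dual}
\inf_{x\in U_1\cap\dots\cap U_m}c\T x=\max_{c_1+\dots+c_m=c}\ \sum_{j=1}^m\inf_{x\in U_j}c_j\T x .
\end{equation}

\subsection{DRCCMDP with unknown covariance matrix under nonnegative support}

\begin{theorem}\label{thm:bound}
The following statements hold for all $\mu>0$ and $\Sigma\succ0$.
\begin{enumerate}
\item For $\D=\D_2$, problem \eqref{eq:P} is equivalent to the SOCP problem
\begin{align}\label{eq:socp2}
&\max\ y\nonumber\\
\mathrm{s.t.}\quad&\mathrm{(i)}\quad \mu\T(\rho-\lambda-\kappa^2\nu)-\kappa\sqrt{\delta_0}\,\|\Sigma^{1/2}(\rho-\lambda+\nu)\|_2\ge y,\nonumber\\
&\mathrm{(ii)}\quad \lambda,\nu\in\R^n_+,\ \rho\in\Q.
\end{align}
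\item For $\D=\D_3$, problem \eqref{eq:P} is equivalent to the following convex problem, where $N_i$ is the $i$th row of the $n\times2$ matrix $N$ and $W$ is a symmetric $2\times2$ matrix:
\begin{align}\label{eq:sdp3}
&\max\ y\nonumber\\
\mathrm{s.t.}\quad&\mathrm{(i)}\quad \mu\T(\rho-\lambda-\nu)-\sqrt{\delta_1}\,\|\Sigma^{1/2}w\|_2-\tfrac12\sqrt{\delta_2}\,(\tr W+\one\T\tau)\ge y,\nonumber\\
&\mathrm{(ii)}\quad N=\Sigma^{1/2}\Big[\frac{\rho-\lambda+\epsilon w}{\sqrt\epsilon},\ \frac{(1-\epsilon)w-\nu}{\sqrt{1-\epsilon}}\Big],\nonumber\\
&\mathrm{(iii)}\quad \begin{pmatrix}W&N_i\T\\ N_i&\tau_i\end{pmatrix}\succeq0,\ \forall\, i=1,\dots,n,\nonumber\\
&\mathrm{(iv)}\quad \lambda,\nu\in\R^n_+,\ w,\tau\in\R^n,\ \rho\in\Q.
\end{align}
\end{enumerate}
\end{theorem}

The proof rests on a reduction to two-point distributions by conditional means, a standard device for convex moment conditions. Define three convex sets of pairs $(a,b)\in\R^n\times\R^n$:
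\begin{gather*}
U_1=\{a\ge0,\ b\ge0\},\qquad U_2=\{\|\epsilon a+(1-\epsilon)b-\mu\|_*^2\le\delta_1\},\\
U_3=\{\epsilon(a-\mu)(a-\mu)\T+(1-\epsilon)(b-\mu)(b-\mu)\T\preceq\delta_2\Sigma\}.
\end{gather*}

\begin{lemma}\label{lem:two}
$v_3(\rho)=\min\{\rho\T a\mid (a,b)\in U_1\cap U_2\cap U_3\}$.
\end{lemma}

See Appendix~\ref{app:two} for the proof.

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
1. The set $\D_2$ is $\D_3$ with $\delta_1=0$ and $\delta_2=\delta_0$. The pairs in $U_2$ are then $a=\mu-d$, $b=\mu+d/\kappa^2$, and the condition defining $U_3$ becomes $dd\T\preceq\kappa^2\delta_0\Sigma$. Hence
\begin{equation}\label{eq:v2}
v_2(\rho)=\min\{\rho\T(\mu-d)\mid -\kappa^2\mu\le d\le\mu,\ \|d\|_*\le\kappa\sqrt{\delta_0}\}.
\end{equation}
The point $d=0$ satisfies all constraints strictly. Applying \eqref{eq:dual}, with multiplier $\lambda$ for $d\le\mu$ and $\nu$ for $d\ge-\kappa^2\mu$, gives \eqref{eq:socp2}.

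2. The pair $(\mu,\mu)$ lies in the relative interior of each $U_j$, so \eqref{eq:dual} applies with $c=(\rho,0)$. The infimum over $U_1$ is finite only for $c_1=(\lambda,\nu)\ge0$, and then it is $0$. The infimum over $U_2$ is finite only for $c_2=-(\epsilon w,(1-\epsilon)w)$ with $w\in\R^n$, and then it is $-\mu\T w-\sqrt{\delta_1}\|\Sigma^{1/2}w\|_2$.

Membership in $U_3$ means that the matrix $\Sigma^{-1/2}[\sqrt\epsilon(a-\mu),\sqrt{1-\epsilon}(b-\mu)]$ has spectral norm at most $\sqrt{\delta_2}$. For $c_3=c-c_1-c_2$, the infimum over $U_3$ is therefore
\[
\mu\T(\rho-\lambda-\nu+w)-\sqrt{\delta_2}\,\|N\|_{\rm nuc},
\]
with $N$ as in (ii) and $\|\cdot\|_{\rm nuc}$ the nuclear norm.

By Schur complements, (iii) holds if and only if $W\succeq0$, each $N_i\T$ is in the range of $W$, and $\tau_i\ge N_iW^\dagger N_i\T$, where $W^\dagger$ is the pseudoinverse. In this case $N=(N(W^\dagger)^{1/2})W^{1/2}$, which gives $\|N\|_{\rm nuc}\le\frac12(\one\T\tau+\tr W)$. Equality is attained with $W=(N\T N)^{1/2}$. Adding the three infima yields \eqref{eq:sdp3}.
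\end{proof}

\subsection{DRCCMDP with known covariance matrix under nonnegative support}

The two-point distributions of Lemma~\ref{lem:two} have a covariance matrix of rank at most one. To obtain a member of $\D_1$, we have to add the missing covariance without leaving the orthant and without moving the unfavourable atom. We now give conditions under which this can be done.

A \emph{Stieltjes matrix} is a symmetric positive definite matrix whose off-diagonal entries are nonpositive. Its inverse is entrywise nonnegative \cite[Chapter~6]{BermanPlemmons}. The matrix $\Sigma^{-1}$ is Stieltjes exactly when all partial correlations are nonnegative.

\begin{definition}\label{def:adm}
A set $J\subseteq\{1,\dots,n\}$, with complement $\bar J$, is \emph{admissible} if $\Sigma_{JJ}^{-1}$ is a Stieltjes matrix and $\Sigma_{\bar JJ}\Sigma_{JJ}^{-1}\ge0$. Here $\Sigma_{JJ}^{-1}$ is the inverse of the submatrix $\Sigma_{JJ}$, and the empty set is admissible.
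\end{definition}

By the block inversion formula, $J$ is admissible if and only if $\Sigma_{TT}^{-1}\Sigma_{Ti}\ge0$ for every $i$, where $T=J\setminus\{i\}$. In words, the linear regression of each reward on the other rewards in $J$ has nonnegative coefficients. Let
\[
\Lambda=\max\Big\{\kappa,\ \frac{2+\ell}{\sqrt{1-\epsilon}}\Big\},\qquad \Lambda_0=\frac{\sqrt\epsilon+\ell}{\sqrt{1-\epsilon}} .
\]

\begin{theorem}\label{thm:main}
Assume that one of the following conditions holds.
\begin{enumerate}
\item[(a)] There is an admissible set $J$ such that $\mu_i>\Lambda\sigma_i$ for all $i\notin J$.
\item[(b)] $\mu_i>\Lambda_0\sigma_i$ for all $i$.
\end{enumerate}
Then $\D_1$ contains a finitely supported distribution, and problem \eqref{eq:P} with $\D=\D_1$ is equivalent to the SOCP problem
\begin{align}\label{eq:socp1}
&\max\ y\nonumber\\
\mathrm{s.t.}\quad&\mathrm{(i)}\quad \mu\T z-\kappa\|\Sigma^{1/2}z\|_2\ge y,\nonumber\\
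&\mathrm{(ii)}\quad z\le\rho,\ \rho\in\Q.
\end{align}
In particular, if $\Sigma^{-1}$ is a Stieltjes matrix, this holds for all $\mu>0$ and all $\epsilon\in(0,1)$.
\end{theorem}

Two lemmas prepare the proof. The first says that the inverse of a Stieltjes matrix has a nonnegative factorization adapted to any given nonnegative vector.

\begin{lemma}\label{lem:factor}
Let $C^{-1}$ be a Stieltjes matrix and let $x\ge0$. There is a square matrix $L\ge0$ such that $C=LL\T$ and $L^{-1}x\ge0$.
\end{lemma}

The second is the dual form of a rounding bound of Nemirovski, Roos and Terlaky \cite{NRT}, and we prove it by their argument.

\begin{lemma}\label{lem:box}
Every $n\times n$ matrix $C\succeq0$ is the covariance matrix of a finitely supported centered random vector $Y$ with $|Y_i|\le\ell\sqrt{C_{ii}}$ for all $i$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:factor} and~\ref{app:box}.

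\begin{proof}[Proof of Theorem~\ref{thm:main}]
Applying \eqref{eq:dual} to the orthant and the ellipsoid $\{a\mid\|a-\mu\|_*\le\kappa\}$, we obtain
\begin{equation}\label{eq:v0}
v_0(\rho):=\max_{z\le\rho}\{\mu\T z-\kappa\|\Sigma^{1/2}z\|_2\}=\min\{\rho\T(\mu-d)\mid d\le\mu,\ \|d\|_*\le\kappa\}.
\end{equation}
For $\delta_0=1$ we have $\D_1\subseteq\D_2$. Together with \eqref{eq:v2}, this gives
\begin{equation}\label{eq:chain}
v_0(\rho)\le v_2(\rho)\le v_1(\rho)\qquad(\delta_0=1)
\end{equation}
whenever $\D_1\neq\emptyset$, regardless of (a) and (b). Fix $\rho\ge0$ and $y>v_0(\rho)$. It remains to construct a finitely supported $F\in\D_1$ with $\Pb_F(\rho\T\hat R<y)>\epsilon$.

We use distributions of the following form. Let $q\in(0,1)$, $d\in\R^n$ and $c=\sqrt{q/(1-q)}\,d$. Let $X$ be a centered random vector with covariance matrix $\Sigma-cc\T$. With a coin independent of $X$, set
\begin{equation}\label{eq:mix}
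\hat R=\begin{cases}\mu-d&\text{with probability }q,\\[2pt]
\mu+\dfrac{\sqrt q\,c+X}{\sqrt{1-q}}&\text{with probability }1-q.\end{cases}
\end{equation}
The mean of $\hat R$ is $\mu$, and its covariance matrix is $(1-q)cc\T+qcc\T+(\Sigma-cc\T)=\Sigma$. We shall choose $q>\epsilon$, $d$ and $X$ so that $\rho\T(\mu-d)<y$ and $\hat R\ge0$.

\medskip\noindent\textbf{Case (b).} Multiplying a minimizer in \eqref{eq:v0} by a number slightly below $1$ gives $d\le\mu$ with $\|d\|_*<\kappa$ and $\rho\T(\mu-d)<y$. Choose $q>\epsilon$ so close to $\epsilon$ that $\|c\|_*<1$ and $\mu_i\ge(\sqrt q+\ell)\sigma_i/\sqrt{1-q}$ for all $i$. Then $\Sigma-cc\T\succeq0$, and Lemma~\ref{lem:box} provides $X$ with $|X_i|\le\ell\sigma_i$. Since $|c_i|\le\sigma_i$, we get $\hat R\ge0$.

\medskip\noindent\textbf{Case (a).} If $J=\emptyset$, then (b) holds, so we assume $J\ne\emptyset$. Put
\[
G=\Sigma_{\bar JJ}\Sigma_{JJ}^{-1}\ge0,\qquad \Gamma=\Sigma_{\bar J\bar J}-G\Sigma_{J\bar J}\succ0 .
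\]
When $\bar J=\emptyset$, all blocks indexed by $\bar J$ are omitted.

\emph{Step 1: some minimizer in \eqref{eq:v0} has $d_J\ge0$.} For every $d$,
\[
\|d\|_*^2=d_J\T\Sigma_{JJ}^{-1}d_J+(d_{\bar J}-Gd_J)\T\Gamma^{-1}(d_{\bar J}-Gd_J).
\]
Take a minimizer, split $d_J=d^+-d^-$ into its positive and negative parts, and replace $d$ by $(d^+,\,d_{\bar J}+Gd^-)$. The second term above is unchanged. The first does not increase, because $d^+$ and $d^-$ have disjoint supports and so $(d^+)\T\Sigma_{JJ}^{-1}d^-\le0$. The new vector satisfies $d_J\le\mu_J$, and $d_i\le\kappa\sigma_i<\mu_i$ for $i\notin J$. It is thus feasible. No coordinate has decreased and $\rho\ge0$, so it is again a minimizer.

\emph{Step 2: a change of coordinates.} Apply Lemma~\ref{lem:factor} to $\Sigma_{JJ}$ and $d_J$, and define
\[
B=[B_1,B_2],\qquad B_1=\begin{pmatrix}L\\ GL\end{pmatrix}\ge0,\qquad B_2=\begin{pmatrix}0\\ \Gamma^{1/2}\end{pmatrix}.
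\]
Then $BB\T=\Sigma$, and the first block of $B^{-1}d$ is $L^{-1}d_J\ge0$. Replace $d$ by $(1-\eta)d+\eta^2B_1\one$. For small $\eta>0$, the first block of $B^{-1}d$ is now strictly positive, and
\[
d<\mu,\qquad \|d\|_*<\kappa,\qquad \rho\T(\mu-d)<y .
\]
Choose $q>\epsilon$ so close to $\epsilon$ that $\|c\|_*<1$ and $\mu_i\ge(2+\ell)\sigma_i/\sqrt{1-q}$ for $i\notin J$. We can then write
\[
c=B_1u+B_2w,\qquad u>0,\qquad r:=\|u\|_2,\qquad r^2+\|w\|_2^2<1 .
\]

\emph{Step 3: construction of $X$.} Let $V\in\R^J_+$ equal $(r/u_j)e_j$ with probability $u_j^2/r^2$, for $j\in J$. Then $\E V=u/r$ and $\E[VV\T]=\Id$.

Let $\Theta$ be a random variable independent of $V$, defined as follows. If $r^2\ge\frac12$, it takes the values $r\pm\sqrt{1-r^2}$ with equal probabilities. If $r^2<\frac12$, it equals $1/r$ with probability $r^2$ and $0$ otherwise. In both cases $\Theta\ge0$, $\E\Theta=r$ and $\E\Theta^2=1$. The variable $\psi=r(\Theta-r)/(1-r^2)$ satisfies
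\[
\E\psi=0,\qquad \E\psi^2=\frac{r^2}{1-r^2},\qquad \E[\Theta\psi]=r,\qquad |\psi|\,\|w\|_2\le1 .
\]
For the last inequality, note that $|\psi|=r/\sqrt{1-r^2}$ in the first case and $|\psi|\le1$ in the second.

Finally, let $Y$ be independent of $(V,\Theta)$ and be given by Lemma~\ref{lem:box} for the matrix
\[
B_2\Big(\Id-\frac{ww\T}{1-r^2}\Big)B_2\T\succeq0 .
\]
Then $Y_J=0$ and $|Y_i|\le\ell\sigma_i$ for all $i$. Define
\[
X=B_1(\Theta V-u)-\psi B_2w+Y .
\]
The vector $(\Theta V-u,\,-\psi w)$ is centered and has covariance matrix
\[
\begin{pmatrix}\Id-uu\T&-uw\T\\ -wu\T&\frac{r^2}{1-r^2}ww\T\end{pmatrix}.
\]
Adding $\Id-ww\T/(1-r^2)$ to the lower right block turns it into $\Id-ww\T$. Hence $X$ is centered and has covariance matrix $BB\T-cc\T=\Sigma-cc\T$.

\emph{Step 4: nonnegativity.} The first branch of \eqref{eq:mix} is nonnegative because $d<\mu$. For the second branch, $B_1\Theta V\ge0$ gives
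\[
\sqrt q\,c+X\ \ge\ -(1-\sqrt q)B_1u+(\sqrt q-\psi)B_2w+Y .
\]
For $i\in J$, the $i$th coordinate of the right-hand side is $-(1-\sqrt q)c_i$. Therefore
\[
\hat R_i\ge\mu_i-\frac{\sqrt q}{1+\sqrt q}\,d_i\ge0 .
\]
For $i\notin J$, the $i$th row of $B$ has norm $\sigma_i$, so the $i$th coordinate is at least
\[
-\big[(1-\sqrt q)+(\sqrt q+1)+\ell\big]\sigma_i=-(2+\ell)\sigma_i .
\]
By the choice of $q$, we again have $\hat R_i\ge0$. The last assertion of the theorem is the case $J=\{1,\dots,n\}$.
\end{proof}

\begin{remark}
The matrix $\Sigma^{-1}$ is Stieltjes in several common models:
\begin{itemize}
\item uncorrelated rewards;
\item one-factor models $\Sigma=D+\beta\beta\T$, with $D\succ0$ diagonal and $\beta\ge0$;
\item autoregressive models $\Sigma_{ij}=\sigma_i\sigma_j\theta^{|i-j|}$, with $0<\theta<1$;
\item models in which $\Sigma^{-1}$ is a weighted graph Laplacian plus a positive diagonal matrix.
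\end{itemize}
The effect of the support can be large. Take two uncorrelated rewards with $\mu=(10,10)$, $\sigma=(1,10)$, $\rho=(\frac12,\frac12)$ and $\epsilon=0.1$. The full support value $\mu\T\rho-\kappa\|\Sigma^{1/2}\rho\|_2$ is about $-5.07$. The minimizer in \eqref{eq:v0} is $d=(\sqrt8,10)$, so $v_1(\rho)=5-\sqrt2\approx3.59$.
\end{remark}

\begin{remark}
Let $\Sigma^{-1}$ be Stieltjes. Let $A\subseteq\R^n_+$ be nonempty, convex and open relative to $\R^n_+$, and suppose that $0\le a'\le a\in A$ implies $a'\in A$. Then
\[
\sup_{F\in\D_1}\Pb_F(\hat R\in A)=\frac{1}{1+\inf_{a\in A}\|a-\mu\|_*^2}.
\]
The inequality ``$\le$'' is the bound of Marshall and Olkin \cite{MO}. Conversely, if $\epsilon$ is smaller than the right-hand side, some point $\mu-d\in A$ has $\|d\|_*\le\kappa$. Steps 1 and 2 keep $\mu-d$ in $A$, and \eqref{eq:mix} gives it mass $q>\epsilon$. Thus the Marshall--Olkin bound remains sharp on the orthant for these sets. A permutation symmetric distribution with one spike per coordinate and one further atom, related to our use of $V$, appears in \cite[Proposition~2.1]{RKW}.
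\end{remark}

\subsection{Sharpness of the conditions}

\begin{theorem}\label{thm:sharp}
Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item Suppose that $J$ is not admissible for $\Sigma$, and let $M>0$. There is $\mu>0$, with $\mu_j>M\sigma_j$ for all $j\notin J$, such that $\D_1\ne\emptyset$ and $v_0(e_i)<v_1(e_i)$ for some $i$. Consequently, \eqref{eq:socp1} is equivalent to \eqref{eq:P} for all MDPs and all $\mu>0$ with $\D_1\neq\emptyset$ if and only if $\Sigma^{-1}$ is a Stieltjes matrix.
\item For every $\theta>0$, there are instances with arbitrarily large $n$ such that $\D_1\ne\emptyset$, $\mu_j\ge\sqrt{(\ln n)/20}\,\sigma_j$ for all $j$, and, for some $i$,
\[
v_0(e_i)=\mu_i-\kappa\sigma_i,\qquad v_1(e_i)\ge\mu_i-\theta\sigma_i .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We prove the first part here and the second in Appendix~\ref{app:log}.

Choose $T\subseteq J$ of minimum size such that, for some $i\notin T$, the vector $\beta=\Sigma_{TT}^{-1}\Sigma_{Ti}$ has an entry $\beta_k<0$. By minimality, the regression of each $j\in T$ on $T\setminus\{j\}$ has nonnegative coefficients. Hence $\Sigma_{TT}^{-1}$ is Stieltjes.

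Let $\mu_T=\eta\one$ with $\eta>0$. Theorem~\ref{thm:main} provides a finitely supported $\hat R_T\ge0$ with mean $\mu_T$ and covariance matrix $\Sigma_{TT}$. Extend it by
\[
\hat R_{\bar T}=\mu_{\bar T}+\Sigma_{\bar TT}\Sigma_{TT}^{-1}(\hat R_T-\mu_T)+Y,
\]
where $Y$ is bounded, centered, independent of $\hat R_T$, and has covariance matrix $\Sigma_{\bar T\bar T}-\Sigma_{\bar TT}\Sigma_{TT}^{-1}\Sigma_{T\bar T}$. Choose $\mu_{\bar T}$, depending on $\eta$, so large that $\hat R\ge0$ and $\mu_j>\max\{M,\kappa\}\sigma_j$ for $j\notin T$. Then $\D_1\neq\emptyset$.

For $x\in\R^T$ near $0$, we have
\[
g(x):=\max\{d_i\mid d_T=x,\ \|d\|_*\le\kappa\}=\beta\T x+\sqrt{\Sigma_{ii}-\Sigma_{iT}\beta}\ \sqrt{\kappa^2-x\T\Sigma_{TT}^{-1}x}.
\]
The gradient of $g$ at $0$ is $\beta$. So there is $t>0$, independent of $\eta$, with $g(-te_k)>g(0)$. The maximizer for $x=-te_k$ is feasible in \eqref{eq:v0}, and hence $\mu_i-v_0(e_i)\ge g(-te_k)$. On the other hand, \eqref{eq:v2} and \eqref{eq:chain} give
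\[
\mu_i-v_1(e_i)\le\max\{g(x)\mid-\kappa^2\eta\one\le x\le\eta\one\},
\]
and the right-hand side tends to $g(0)$ as $\eta\to0$. Thus $v_0(e_i)<v_1(e_i)$ for small $\eta$. The equivalence follows by taking $J=\{1,\dots,n\}$ and using Theorem~\ref{thm:main}.
\end{proof}

\section{Known covariance matrix with arbitrary dependence}\label{sec:general}

We now drop conditions (a) and (b). Problem \eqref{eq:socp1} remains a safe approximation by \eqref{eq:chain}, and we ask whether a more expensive formulation can be exact.

\subsection{The copositive formulation}

Consider the copositive problem in the first part of \cite[Theorem~2]{NLS}. Evaluate its two copositive matrices at the vectors $(\xi,1)$. This shows that every feasible solution yields a quadratic function $g$ and a number $\lambda\ge0$ such that
\begin{equation}\label{eq:cop}
\E_F\,g(\hat R)\le\epsilon,\ \forall\,F\in\D_1,\qquad g(\xi)\ge\max\{0,\ 1+\lambda(y-2\rho\T\xi)\},\ \forall\,\xi\in\R^n_+ .
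\end{equation}
The coefficient of $\rho\T\xi$ is $2$ in the statement of that theorem and $1$ in its derivation. Both versions imply \eqref{eq:cop}, because $\rho\T\xi\ge0$.

\begin{proposition}\label{prop:gap}
For all $\epsilon,\theta\in(0,1)$, there is an instance with $n=2$, $\mu>0$, $\Sigma\succ0$ and $\D_1\neq\emptyset$ in which the optimal value of \eqref{eq:P} is at least $1-\theta$, while \eqref{eq:cop} implies $y\le\theta$.
\end{proposition}

\begin{proof}
Let $\rho=e_1$, $\eta=\theta\epsilon/2$ and $0<\tau<\theta$. Let $F_0$ put mass $\epsilon-\eta$ on $(0,1)$ and mass $(1-\epsilon+\eta)/2$ on each of the points $(1\pm\tau^2,0)$. Take its mean and covariance matrix as $\mu$ and $\Sigma$. The three atoms are not collinear, so $\Sigma\succ0$.

Every $F\in\D_1$ satisfies $\E[\hat R_1\hat R_2]=0$ and $\E(\hat R_1+\hat R_2-1)^2\le\tau^4$. In particular $\hat R_1\hat R_2=0$ almost surely. So $\hat R_1<1-\tau$ implies that $\hat R_1+\hat R_2<1-\tau$ or $\hat R_2\ge1-\tau$. By Markov's inequality,
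\[
\Pb_F(\hat R_1<1-\tau)\le\tau^2+\frac{\epsilon-\eta}{1-\tau},
\]
which is at most $\epsilon$ for small $\tau$. Hence $v_1(\rho)\ge1-\theta$.

In \eqref{eq:cop} we must have $\lambda>0$, since otherwise $g\ge1$. Keeping only mass $\eta/2$ of each atom $(1\pm\tau^2,0)$, we find
\[
\epsilon\ge\E_{F_0}\,g(\hat R)\ge(\epsilon-\eta)(1+\lambda y)+\eta\,(1+\lambda(y-2))=\epsilon+\lambda(\epsilon y-2\eta).
\]
Therefore $y\le2\eta/\epsilon=\theta$.
\end{proof}

\begin{remark}
The derivation in \cite{NLS} applies Sion's minimax theorem to a Lagrangian that is quadratic in $\xi$. For $\D_1$ this quadratic need not be quasiconvex. The difficulty does not arise for $\D_2$ and $\D_3$, where it is convex.
\end{remark}

\subsection{Computational complexity}

To separate the difficulty of \eqref{eq:P} from that of deciding whether $\D_1$ is empty, we include a member of $\D_1$ in the input. A \emph{certified instance} consists of an MDP with rational data and a distribution on $\R^n_+$, given as a list of rational atoms and probabilities. Its mean $\mu>0$ and covariance matrix $\Sigma\succ0$ define $\D_1$.

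\begin{theorem}\label{thm:hard}
Fix rational $\epsilon,\alpha\in(0,1)$, and consider \eqref{eq:P} with $\D=\D_1$ on certified instances.
\begin{enumerate}
\item Given also a positive integer $k\le n$, it is $\Sigma_2^p$-hard to distinguish an optimal value of at least $1-\frac1{2(k+1)}$ from an optimal value of at most $1-\frac1{k+1}$. This holds with at most two actions per state.
\item It is NP-hard to distinguish the optimal value $0$ from an optimal value of at least $\frac12$. This holds with one action per state.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $\Phi(u,w)$ be a 3-CNF formula with $k\ge2$ clauses, where $u\in\{0,1\}^m$ and $m\geq1$. It is $\Sigma_2^p$-complete to decide whether some $u$ makes $\Phi(u,\cdot)$ unsatisfiable \cite{Stock,Wrathall}.

\emph{The graph.} Create an \emph{ordinary} vertex for each occurrence of a literal. Join two ordinary vertices if they lie in the same clause or are complementary. Add \emph{special} vertices $o$ and $(j,b)$, for $1\le j\le m$ and $b\in\{0,1\}$, and join each of them to every other vertex. Let $N$ be the number of vertices, and let $O_{jb}$ be the set of occurrences falsified by $u_j=b$. An independent set has at most $k$ elements. If it has $k$, it selects one literal from each clause, and no two of these are complementary.

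Define an affine map $h:\R^N\to\R^{2m}$ by
\[
h_{jb}(x)=k-\sum_{v\text{ ordinary}}x_v-k\sum_{v\text{ special}}x_v+m\sum_{v\in O_{jb}}x_v+m\,x_{(j,b)} .
\]
For an independent set $I$ with indicator vector $\one_I$, let
\[
\xi(I)=(\one_I,\ \one-\one_I,\ h(\one_I))\in\R^n_+,\qquad n=2N+2m .
\]

\emph{The MDP.} All states are absorbing. The states $j=1,\dots,m$ have two actions $b\in\{0,1\}$ and initial probability $1/m$, and they carry the last $2m$ coordinates. Each of the other $2N$ coordinates belongs to a state with one action and initial probability $0$. The occupation measures are given by $\rho(j,b)=f_{jb}/m$, where $f\ge0$ and $f_{j0}+f_{j1}=1$. Consequently,
\begin{equation}\label{eq:rew}
\rho\T\xi(I)=\begin{cases}0,&I=\{o\},\\ f_{jb},&I=\{(j,b)\},\\ k-|I|+\sum_{j,b}f_{jb}\,|I\cap O_{jb}|,&I\text{ contains no special vertex}.\end{cases}
\end{equation}

\emph{The distribution.} Let $\pi=\min\{\epsilon,1-\epsilon\}/(2m+6k^2)$. The distribution $F_0$ puts mass $\pi$ on $\xi(I)$ for every independent set $I$ of size two and for every $I=\{(j,b)\}$. It puts mass $\epsilon-(m+\frac12)\pi$ on $\xi(\{o\})$, and the rest on $\xi(\emptyset)$. There are at most $5k^2$ independent pairs, so $\xi(\emptyset)$ has mass at least $k^2\pi$.

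Write points of $\R^n_+$ as $(x,\bar x,z)$, and define the quadratic function
\[
\Psi(x,\bar x,z)=\sum_v\big[(x_v+\bar x_v-1)^2+x_v\bar x_v\big]+\sum_{\{v,v'\}\text{ edge}}x_vx_{v'}+\|z-h(x)\|_2^2 .
\]
It is nonnegative on $\R^n_+$ and vanishes at every $\xi(I)$. Let $F_*$ be the uniform distribution on $\{0,e_1,\dots,e_n\}$, and put
\[
\delta=\frac{\pi}{16N(k+m)},\qquad \eta=\frac{\pi\delta^2}{8(1+\E_{F_*}\Psi)} .
\]
The input distribution is $(1-\eta)F_0+\eta F_*$. It has $\mu>0$ and $\Sigma\succ0$, and it can be computed in polynomial time.

\medskip\noindent\textbf{Case 1: $\Phi(u,\cdot)$ is unsatisfiable for some $u$.} Take $f_{j,u_j}=1$ for all $j$. If $I$ contains no special vertex, then \eqref{eq:rew} equals $k-|I\setminus\bigcup_jO_{j,u_j}|$. This is at least $1$, since otherwise $I$ would give a satisfying assignment of $\Phi(u,\cdot)$. Hence $\rho\T\xi(I)\ge1$ unless $I$ consists of one vertex of
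\[
\mathcal B=\{o\}\cup\{(j,1-u_j)\mid 1\le j\le m\}.
\]

Consider a point $(x,\bar x,z)\ge0$ with $\Psi\le\delta^2$. The set $I=\{v\mid x_v>\delta\}$ is independent. For $v\in I$ we have $\bar x_v<\delta$, and so $|x_v-1|\le2\delta$. Thus $\|x-\one_I\|_\infty\le2\delta$. The coefficients of $h$ are at most $k+m$ in absolute value, and therefore
\[
\|z-h(\one_I)\|_\infty\le\delta+2\delta N(k+m)\le\pi\le\frac1{2(k+1)} .
\]
If the reward at this point is below $1-\frac1{2(k+1)}$, then $\rho\T\xi(I)<1$, and hence $\sum_{v\in\mathcal B}x_v\ge1-2\delta$.

Every $F\in\D_1$ satisfies $\E_F\Psi\le\pi\delta^2/8$ and $\E_F\sum_{v\in\mathcal B}x_v\le\epsilon-\pi/2+\eta\le\epsilon-3\pi/8$. Markov's inequality now gives
\[
\Pb_F\Big(\rho\T\hat R<1-\frac1{2(k+1)}\Big)\le\frac\pi8+\frac{\epsilon-3\pi/8}{1-2\delta}\le\epsilon-\frac\pi4+4\delta\le\epsilon .
\]

\medskip\noindent\textbf{Case 2: $\Phi(u,\cdot)$ is satisfiable for every $u$.} Fix $\rho\in\Q$ and $y>k/(k+1)$. We find a distribution $F_1$ on $\R^n_+$ with the same first two moments as $F_0$ and with $\Pb_{F_1}(\rho\T\hat R<y)\ge\epsilon+\pi/2$. Then $(1-\eta)F_1+\eta F_*$ belongs to $\D_1$, and it violates the chance constraint because $\eta\le\pi/8$.

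For each $j$, at least one of $f_{j0},f_{j1}$ is below $y$. By \eqref{eq:rew}, the atoms of the special vertices already give the event $\{\rho\T\hat R<y\}$ mass at least $\epsilon-\pi/2$ under $F_0$. If both $f_{j0}$ and $f_{j1}$ are below $y$ for some $j$, we can take $F_1=F_0$.

Otherwise, there is $u$ with $f_{j,u_j}\ge y$ for all $j$. Choose $w$ satisfying $\Phi(u,\cdot)$, and form $I$ by taking one true literal from each clause. Then $I$ is independent, $|I|=k$, and $I\cap O_{j,u_j}=\emptyset$ for all $j$. Hence $\rho\T\xi(I)\le k(1-y)<y$. Every polynomial $g$ of degree at most two satisfies
\begin{equation}\label{eq:move}
g(\xi(I))+(k-2)\sum_{v\in I}g(\xi(\{v\}))=\sum_{I'\subseteq I,\ |I'|=2}g(\xi(I'))+\binom{k-1}2g(\xi(\emptyset)).
\end{equation}
Indeed, $\xi$ is affine in the indicator vector, so it suffices to check the monomials $1$, $x_v$ and $x_vx_{v'}$ for distinct $v,v'\in I$. Both sides then equal $(k-1)^2$, $k-1$ and $1$, respectively.

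Remove from $F_0$ the masses on the right of \eqref{eq:move}, multiplied by $\pi$, and add those on the left, multiplied by $\pi$. The result $F_1$ is a probability distribution with the same first two moments. It keeps the atoms of the special vertices and gives $\xi(I)$ mass at least $\pi$, as required.

\medskip
2. Apply the construction with $m=1$ to a formula in which $u$ does not occur. Replace the MDP by a one-action MDP whose occupation measure is the vector $\rho$ with $f_{10}=1$. If the formula is unsatisfiable, Case 1 gives a value of at least $\frac12$. If it is satisfiable, the three atoms $\xi(\{o\})$, $\xi(\{(1,1)\})$ and $\xi(I)$ of Case 2 all have reward $0$, so the value is $0$.
\end{proof}

\begin{remark}
Testing copositivity of a rational matrix is in coNP \cite{MK}. Hence, unless the polynomial hierarchy collapses, no polynomial-time algorithm approximates the value of \eqref{eq:P} within $1/(5(n+1))$ on all certified instances, even with free calls to a copositivity test or to a mixed-integer linear programming solver.
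\end{remark}

\section{Machine replacement problem}\label{sec:machine}

The machine replacement instance of \cite[Section~5]{NLS} has ten states and the two actions ``repair'' and ``do not repair'', so $n=20$. The initial distribution is uniform and $\epsilon=0.1$. This gives $\kappa=3$ and $\Lambda_0<3.2$.

The covariance matrix is $\Sigma=AA\T/20+D$, where $A$ is a randomly generated $20\times20$ matrix with entries in $[0,1]$. The matrix $D$ is diagonal, with $D_{20,20}=9$ and all other entries at most $4$. Every mean reward is at least $9.1$. The last coordinate, which corresponds to not repairing in the last state, has mean $14.1$. Since $\sigma_i^2\le1+D_{ii}$, every realization of $A$ satisfies
\[
\frac{\mu_i}{\sigma_i}\ge\min\Big\{\frac{9.1}{\sqrt5},\ \frac{14.1}{\sqrt{10}}\Big\}>4,\qquad i=1,\dots,20 .
\]
Condition (b) of Theorem~\ref{thm:main} therefore holds. Moreover $\mu_i>\kappa\sigma_i$, so the constraint $d\le\mu$ in \eqref{eq:v0} is redundant, and
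\[
v_1(\rho)=\mu\T\rho-3\|\Sigma^{1/2}\rho\|_2 .
\]
This is the objective of the full support model. It is strictly concave on $\Q$, which lies in the hyperplane $\one\T\rho=1$. As $\gamma>0$, the two models have the same unique optimal stationary policy.

The repair probabilities reported in \cite{NLS} for state 9 are $0.64$ under full support and $0.62$ under nonnegative support. By the above, this difference comes from the formulation or its numerical approximation, and is not an effect of the support.

\section{Conclusions}\label{sec:concl}

With nonnegative rewards and an upper bound on the second moments, the DRCCMDP problem always has a small convex reformulation. With a known covariance matrix, it is the SOCP problem \eqref{eq:socp1} when the partial correlations are nonnegative, when the means are large relative to the standard deviations, and in the mixed case (a) of Theorem~\ref{thm:main}. The sign condition and the order of the threshold are sharp for this program, and the unrestricted problem is $\Sigma_2^p$-hard. Our results leave open whether other classes of covariance matrices admit different tractable formulations.

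\appendix

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

The set $U=U_1\cap U_2\cap U_3$ is nonempty and compact. It suffices to show that $y$ violates the chance constraint if and only if $\rho\T a<y$ for some $(a,b)\in U$.

Suppose that $F\in\D_3$ gives the event $\{\rho\T\hat R<y\}$ probability greater than $\epsilon$. Let $F'$ be the conditional distribution given this event. Then $F=\epsilon F'+(1-\epsilon)F''$ for a distribution $F''$ on $\R^n_+$. Let $a$ and $b$ be the means of $F'$ and $F''$. We have $\rho\T a<y$ and $(a,b)\in U_1\cap U_2$. The covariance matrices of $F'$ and $F''$ are positive semidefinite, so $(a,b)\in U_3$ as well.

Conversely, let $(a,b)\in U$ with $\rho\T a<y$. The distribution with mass $\epsilon$ at $a$ and mass $1-\epsilon$ at $b$ lies in $\D_3$. Merge the mass at $a$ with a mass $\eta>0$ taken from $b$, and place it at the barycenter $a'=(\epsilon a+\eta b)/(\epsilon+\eta)\ge0$. This preserves the mean and does not increase the second moment matrix in the semidefinite order. The new distribution is thus in $\D_3$. For small $\eta$ we have $\rho\T a'<y$, and $a'$ has mass greater than $\epsilon$. \qed

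\section{Proof of Lemma~\ref{lem:factor}}\label{app:factor}

We perform a Cholesky factorization whose pivots depend on $x$, and argue by induction on the order of $C$. Order one is clear.

Since $C\ge0$ has a positive diagonal, $h=C\one>0$. Choose $i$ minimizing $x_i/h_i$. Let $c$ be the $i$th column of $C$, and put
\[
C'=C-\frac{cc\T}{C_{ii}},\qquad x'=x-\frac{x_i}{C_{ii}}\,c .
\]
The $i$th row and column of $C'$ vanish, and $x'_i=0$. The remaining block of $C'$ is a Schur complement, so its inverse is a principal submatrix of $C^{-1}$ and is Stieltjes. In particular $C'\ge0$. By the choice of $i$ we have $x\ge(x_i/h_i)h$, and hence
\[
x'\ge\frac{x_i}{h_i}\Big(h-\frac{h_i}{C_{ii}}\,c\Big)=\frac{x_i}{h_i}\,C'\one\ge0 .
\]
Apply the induction hypothesis to the remaining blocks of $C'$ and $x'$, and insert a zero $i$th row in the resulting factor. This gives $L'\ge0$ and $u'\ge0$ with $C'=L'(L')\T$ and $x'=L'u'$. The square matrix $L=[\,c/\sqrt{C_{ii}},\ L'\,]$ is nonnegative and satisfies $LL\T=C$, so it is invertible. Finally, $L^{-1}x=(x_i/\sqrt{C_{ii}},\,u')\ge0$. \qed

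\section{Proof of Lemma~\ref{lem:box}}\label{app:box}

Let $K$ be the box $\{x\mid |x_i|\le\ell\sqrt{C_{ii}},\ \forall\,i\}$, and let $\mathcal C$ be the convex hull of $\{xx\T\mid x\in K\}$. The set $\mathcal C$ is compact.

Given a symmetric matrix $A$, choose an orthogonal matrix $O$ such that $H\T AH$ is diagonal, where $H=C^{1/2}O$. Let $\chi$ be uniform on $\{-1,1\}^n$ and $x=H\chi$. Every outcome satisfies $x\T Ax=\tr(H\T AH)=\tr(AC)$.

The $i$th row of $H$ has norm $\sqrt{C_{ii}}$. If $C_{ii}=0$, then $x_i=0$. Otherwise, Hoeffding's inequality gives $\Pb(|x_i|\ge t\sqrt{C_{ii}})\le2e^{-t^2/2}$ for $t>0$. Since $x_i$ takes finitely many values, it follows that
\[
\Pb(|x_i|>\ell\sqrt{C_{ii}})<2e^{-\ell^2/2}=1/n .
\]
Some outcome therefore lies in $K$, and so $\tr(AC)\le\max_{M\in\mathcal C}\tr(AM)$.

As $A$ was arbitrary, the separation theorem gives $C\in\mathcal C$. Write $C=\sum_j\lambda_jx^j(x^j)\T$ as a finite convex combination with $x^j\in K$. Let $Y$ take each of the values $\pm x^j$ with probability $\lambda_j/2$. \qed

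\section{Proof of Theorem~\ref{thm:sharp} - Part 2}\label{app:log}

As in the tightness example of \cite{NRT}, we approximate a Euclidean ball by a polytope with exponentially many facets. Let $k$ be a perfect square with $k>\max\{1/\epsilon,4\kappa^2\}$. We index the rewards by
\[
\mathcal N=\{u\in k^{-1/2}\mathbb Z^k\setminus\{0\}\mid \|u\|_\infty\le1,\ \|u\|_2\le2\}.
\]
This set is symmetric and contains the unit coordinate vectors of $\R^k$. Its size satisfies
\[
2k\le n\le\sum_{z\in\mathbb Z^k}e^{4k-\|z\|_2^2}=e^{4k}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^k\le e^{5k}.
\]

For $z\in\R^k$ with $\|z\|_2=1$, define $u$ by giving $u_j$ the sign of $z_j$ (either sign if $z_j=0$) and the modulus $\min\{1,(\lfloor\sqrt k|z_j|\rfloor+1)/\sqrt k\}$. Then $|z_j|\le|u_j|\le|z_j|+k^{-1/2}$, so $u\in\mathcal N$. The first inequality is strict whenever $|z_j|<1$. Hence, for all $z\in\R^k$,
\begin{equation}\label{eq:net}
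\max_{u\in\mathcal N}u\T z\ge\|z\|_2,\quad\text{with equality only if $z$ lies on a coordinate axis.}
\end{equation}

Let $U$ be the $n\times k$ matrix with rows $u\T$, $u\in\mathcal N$, and let $\mu=\sqrt k\,\one$. For $\eta\in[0,1)$, put $\Sigma_\eta=(1-\eta)UU\T+\eta\Id$. If $Z$ is uniform on the $2k$ points $\pm\sqrt k\,e_j$, then $\mu+UZ$ is nonnegative and has covariance matrix $UU\T$. Mixing its distribution with the uniform distribution on $\mu+\{-1,1\}^n$ shows that $\D_1\neq\emptyset$ for every $\Sigma_\eta$.

For $\eta>0$ we have $\Sigma_\eta\succ0$ and $\sigma_u\le2$. Therefore $\mu_u/\sigma_u\ge\sqrt k/2\ge\sqrt{(\ln n)/20}$. Let $i$ be the index $u=(1,0,\dots,0)$, for which $\sigma_i=1$. Since $\sqrt k>2\kappa$, the constraint $d\le\mu$ in \eqref{eq:v0} is redundant, and $v_0(e_i)=\mu_i-\kappa$.

Next, consider any $\hat R\ge0$ with mean $\mu$ and covariance matrix $\Sigma_0$. As $U$ has full column rank, $\hat R=\mu+UZ'$ almost surely, where $Z'$ is centered with covariance matrix $\Id$. Nonnegativity and the symmetry of $\mathcal N$ give $u\T Z'\le\sqrt k$ for all $u\in\mathcal N$. By \eqref{eq:net}, $\|Z'\|_2\le\sqrt k$. Since $\E\|Z'\|_2^2=k$, equality holds almost surely, and \eqref{eq:net} forces $Z'\in\{\pm\sqrt k\,e_j\mid 1\le j\le k\}$. From $\E(Z'_1)^2=1$ we conclude that
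\begin{equation}\label{eq:rare}
\Pb(\hat R_i\neq\mu_i)=1/k<\epsilon .
\end{equation}

Suppose now that $v_1(e_i)<\mu_i-\theta$ along a sequence $\eta\downarrow0$. Then there are distributions $F_\eta$ on $\R^n_+$ with moments $(\mu,\Sigma_\eta)$ and $\Pb_{F_\eta}(\hat R_i\le\mu_i-\theta)>\epsilon$. Their second moments are bounded, so a subsequence converges weakly to a distribution $F$ on $\R^n_+$. The event is closed, and hence $\Pb_F(\hat R_i\le\mu_i-\theta)\ge\epsilon$.

Put $\Delta_u=\hat R_u+\hat R_{-u}-2\sqrt k$. Then $\hat R_u^2\le8k+2\Delta_u^2$ and $\E_{F_\eta}\Delta_u^2=2\eta\to0$. The squares of the coordinates are thus uniformly integrable, and $F$ has moments $(\mu,\Sigma_0)$. This contradicts \eqref{eq:rare}. Hence $v_1(e_i)\ge\mu_i-\theta$ for all small $\eta>0$. \qed

\end{document}
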